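# Credit Risk with Dynamic Frailty: A Closed Form Approximate Maximum Likelihood Estimator for Large Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a logit or discrete intensity default model contains an unobserved common factor, or frailty, its likelihood is an integral with one dimension per period. We give a closed form estimator of the covariate coefficients and the frailty variance that differs from the exact maximum likelihood estimator (MLE) by a vanishing fraction of a standard error. Both estimators are asymptotically mixed normal and efficient.

We work in the regime of Deo and Juneja, with default probabilities of order $\gamma\downarrow0$, $\gamma^{-\delta}$ firms, $\gamma^{-\zeta}$ periods and Gaussian firm-specific covariates, and assume $0<\zeta<1<\delta<3-\zeta$. Up to scale, the frailty has a known Gaussian law, or a bounded and smooth parametric density with respect to one. Apart from bounded variances and three non-degeneracy conditions, its covariance is arbitrary. For near unit root frailty and equally persistent common covariates, the optimal squared error for the common coefficients is of order $\gamma^{(\delta+\zeta-1)/2}+\gamma^{\zeta}$.

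*Keywords:* credit risk, frailty, default intensity model, logit model, maximum likelihood, local asymptotic mixed normality.

## 1 Introduction

**Overview.** Reduced form credit models express default probabilities through firm-specific and common covariates (Duffie, Saita and Wang 2007). Deo and Juneja (2019) showed that for rare defaults and Gaussian covariates, the MLE is close to a rescaled average of the covariates seen just before defaults. That estimator has squared error of order $\gamma^{\delta+\zeta-1}+\gamma^\zeta$, so extra firms stop helping it at $\delta=1$. They also stressed that common factors are usually missing from the model. In a two factor example, they showed that their estimator and the MLE that ignores the missing factor have the same limit.

Duffie, Eckner, Horel and Saita (2009) put the missing factor into the model. They found it to be highly persistent and important for large portfolio losses, and they maximised the likelihood by Monte Carlo EM. A closed form is much more valuable here than in the ordinary logit model. We ask whether one exists, and how the best possible accuracy depends on the numbers of firms and periods.

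The closest results we know of expand the likelihood in the inverse of the information per period. Gagliardini and Gouriéroux (2014) obtain efficient two-step estimators for a fixed stationary factor when the cross-section grows faster than the number of periods $T$. For $T$ independent latent effects, Ogden (2017) shows that the Laplace approximation is valid when the sample size per effect grows faster than $T^{1/4}$, and reports a loss of efficiency below that rate. With rare defaults, the relevant cross-sectional size is the number of defaults per period, which is usually far below $T$.

**Main Contributions.** All results assume $0<\zeta<1<\delta<3-\zeta$ and Assumptions 1–3 below.

**1.** We construct a closed form estimator that is within $\gamma^c$ standard errors of the exact global MLE, for some $c>0$ (Theorem 3.1). It consists of two generalised least squares passes and has no tuning parameter. The number of periods may be an arbitrarily large power of the number of defaults per period. The frailty need not be stationary, Markov or mixing.

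**2.** We prove local asymptotic mixed normality and show that both estimators attain the local minimax bound (Theorem 3.2).

**3.** We compute the bound in two cases (Proposition 3.1). For short range frailty, no estimator improves on the order $\gamma^\zeta$. For a near unit root autoregression with unknown level and mean reversion, and equally persistent common covariates, extra firms help at a fourth root rate until $\delta=1+\zeta$.

**4.** For smooth parametric families of mutually comparable Gaussian covariances, we give closed form approximations to all the likelihood equations (Theorem 3.3).

Several ingredients are classical. Regression on transformed counts goes back to Berkson (1953), working responses are used by Breslow and Clayton (1993), and quadratic variance estimators by Rao (1971). Digamma corrections appear in Grassberger (1988), and count splitting in Neufeld et al. (2024). Fourth root rates for noisily observed diffusions are due to Gloter and Jacod (2001); see Stoltenberg, Mykland and Zhang (2019) for latent intensities. Bolin and Wallin (2024) study regression on rough covariates with Gaussian observations. Our main device is a score identity that is exact for arbitrary data-dependent weights. Splitting the portfolio in two turns it into an estimator at no first order cost.

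**Outline.** Section 2 describes the model and motivates the estimator. Section 3 states the results, and Section 4 concludes. The remaining proofs are in the appendix.

## 2 Maximum Likelihood Estimator

### 2.1 Discrete default model with frailty

An even number $m$ of firms is followed over periods $t=1,\dots,T$. Let $a_{it}$ indicate that firm $i$ has not defaulted before period $t$, and let $d_{it}$ indicate that it defaults in period $t$. Given the covariates, the frailty and the past, surviving firms default independently with probabilities $F(\omega_{it})$, where
$$
\omega_{it}=\log\gamma+\theta^\top Y_t+\eta^\top X_{it}-\tfrac12\eta^\top\Sigma\eta+Z_t .
$$
The link is either $F(x)=1-\exp(-e^x)$ or $F(x)=e^x/(1+e^x)$.

We condition on the common covariates $Y_t\in\mathbb R^{d_1}$, which form the rows of a matrix $Y$ and may include a constant. The firm-specific covariates are $X_{it}\sim N(0,\Sigma)$. Subtracting $\frac12\eta^\top\Sigma\eta$ is a convention for the intercept.

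The frailty is $Z=\sigma U$, where $U\in\mathbb R^T$ has density $e^{g_\nu(u)}$ with respect to $N(0,K)$. The matrix $K$ is known and $\nu$ is a nuisance parameter. The choice $g_\nu=0$ gives a Gaussian frailty of known shape. Write $s=\sigma^2$, $G=sK$ and $\vartheta=(\theta,\eta,s)$.

Put $l(1,x)=\log F(x)$ and $l(0,x)=\log(1-F(x))$. The log-likelihood of the data $\mathcal D$ is
$$
\ell(\vartheta,\nu)=\log\int e^{\ell_c+g_\nu(u)}\,N(0,K)(du),\qquad \ell_c=\sum_{i,t}a_{it}\,l(d_{it},\omega_{it}).
$$
The parameters range over a fixed compact box $\Theta\times\mathcal N$ on which $s>0$. We write $\hat\vartheta_M$ for the $\vartheta$-part of any global maximiser.

### 2.2 Gaussian approximations

Let $M^\circ_t=\partial\ell_c/\partial Z_t$ and $\Lambda^\circ_t=-\partial^2\ell_c/\partial Z_t^2$. We identify a vector with the corresponding diagonal matrix when convenient. For a positive diagonal matrix $D$ and a symmetric matrix $\dot G$, set
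$$
A=(G+D)^{-1},\qquad B=A\dot GA,\qquad Q(x,v)=x^\top Bx-\operatorname{tr}(BG)-\sum_tB_{tt}v_t .
$$
Unless stated otherwise, $\dot G=G$.

**Lemma 2.1.** *Let $g_\nu$ satisfy Assumption 2 below, and let $D$ be any function of the data. Put $\xi=Z+DM^\circ$, $h=\sigma^{-1}\nabla g_\nu(U)$ and $V=GB\xi-DA\dot GM^\circ$. Then*
$$
\partial_\theta\ell=E[\,Y^\top A\xi-(GAY)^\top h\mid\mathcal D\,],\qquad
2s\,\partial_s\ell=E[\,Q(\xi,D^2\Lambda^\circ)-V^\top h\mid\mathcal D\,].
$$
*If $g_\nu=0$ and $\dot G$ is general, the last expectation is twice the derivative of $\ell$ as $G$ moves in the direction $\dot G$.*

*Proof.* Differentiating under the integral gives $E[Y^\top M^\circ\mid\mathcal D]$ and $E[M^{\circ\top}\dot GG^{-1}Z\mid\mathcal D]$ for the two left sides. For general $\dot G$, use that $(I+\frac t2\dot GG^{-1})Z$ has covariance $G+t\dot G+O(t^2)$.

With $\Psi=M^\circ-G^{-1}Z$ we have $M^\circ=A\xi+AG\Psi$ and $G^{-1}Z=A\xi-AD\Psi$. Hence
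$$
Y^\top M^\circ=Y^\top A\xi+(GAY)^\top\Psi,\qquad M^{\circ\top}\dot GG^{-1}Z=\xi^\top B\xi+V^\top\Psi .
$$
The log-density of $Z$ given $\mathcal D$ has gradient $\Psi+h$, and $D$ is constant given $\mathcal D$. Integration by parts therefore gives $E[V^\top\Psi\mid\mathcal D]=-E[\operatorname{div}V+V^\top h\mid\mathcal D]$, and likewise for the constant fields $GAY$. Finally, since $\dot GA=(G+D)B$,
$$
\operatorname{div}V=\operatorname{tr}[GB(I-D\Lambda^\circ)]+\operatorname{tr}[\dot GAD\Lambda^\circ]=\operatorname{tr}(BG)+\operatorname{tr}(BD^2\Lambda^\circ).\qquad\square
$$

Apart from the terms in $h$, the exact scores are thus conditional means of the scores of a Gaussian regression with residual $\xi$. Efficient weights $1/D_t$ are the expected default counts. These depend on the frailty, so estimating the weights and the residuals from the same counts can create a bias that accumulates over periods.

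We therefore split the firms in advance into two equal halves. Let $N_t',N_t''$ be their default counts and $m_t',m_t''$ their numbers of surviving firms, with zero survivors replaced by one. Given $Z$, the two counts are nearly independent Poisson variables with a common mean $\lambda_t$, so
$$\xi_t\approx Z_t+D_t(N_t'+N_t''-2\lambda_t).$$
We take $D$ from the first half, and replace the latent $Z_t$ and $\lambda_t$ by nearly unbiased estimates from the second. With $\psi$ the digamma function, this leads to
$$
\hat D_t=\frac1{2(N_t'+1)},\qquad \hat x_t=\psi(N_t''+1)-\log(\gamma m_t'')+\hat D_t(N_t'-N_t''), \tag{2.1}
$$
$$
\hat v_t=\psi'(N_t''+1)-2\hat D_t+2\hat D_t^2N_t''. \tag{2.2}
$$
The last term of $\hat x_t$ compensates for the dependence of the weights on the frailty. It also restores the information in the first half.

## 3 Analysis of Proposed Estimators and MLE

### 3.1 Asymptotic formulation

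As $\gamma\downarrow0$, let $m\asymp\gamma^{-\delta}$ and $T\asymp\gamma^{-\zeta}$, where
$$
0<\zeta<1<\delta<3-\zeta. \tag{3.1}
$$
This covers every $\delta\in(1,2]$ and $\zeta\in(0,1)$. Put $\mu=m\gamma$ and $n=\mu T$, the orders of the per-period and total default counts. The objects $Y$, $K$ and $g_\nu$ may depend on $\gamma$. The parameter dimension and the positive constants $C,c$ do not, although $C$ and $c$ may change from line to line.

**Assumption 1.** The series $(X_{it})_t$ are independent copies of a fixed stationary centred Gaussian process with absolutely summable autocovariances and known invertible $\Sigma$. They are independent of $U$. Also $\max_t|Y_t|\le C\sqrt{\log(1/\gamma)}$.

**Assumption 2.** $K$ is positive definite with $K_{tt}\le C$. The function $g_\nu(u)$ is $C^1$ in $(\nu,u)$, satisfies $g_\nu\le C$, and
$$\|\nabla_ug_\nu\|_1+|\partial_\nu g_\nu|\le C(1+\|u\|_\infty)^C.$$

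Let $A_0=(K+I/\mu)^{-1}$, $I_Y=Y^\top A_0Y$ and $r=\operatorname{tr}(A_0K)\le T$. The number $r$ is the effective number of frailty components visible through the counting noise.

**Assumption 3.** $I_Y\succeq\gamma^{-c}I$, $\ r\ge\gamma^{-c}$ and $\operatorname{tr}[(A_0K)^2]\ge r/C$.

The first two conditions say that the information about $\theta$ and $s$ grows at some polynomial rate. The third says that $r$ does not come mainly from components far below the noise level. All three hold if $Y^\top Y\succeq cTI$ and $cI\preceq K\preceq T^{1-c}I$, which allows long memory.

### 3.2 Proposed estimators

Given vectors $x,v$, a number $s_1>0$ and a diagonal matrix $D$, let $A_1=(s_1K+D)^{-1}$ and compute
$$
\theta^\dagger=(Y^\top A_1Y)^{-1}Y^\top A_1x,\qquad
s^\dagger=\frac{z^\top A_1KA_1z-\sum_t(A_1KA_1)_{tt}v_t}{\operatorname{tr}[(A_1K)^2]},\qquad z=x-Y\theta^\dagger. \tag{3.2}
$$

*First pass.* Apply (3.2) with $x_t=\psi(N_t'+1)-\log(\gamma m_t')$, $v_t=\psi'(N_t'+1)$, $s_1=1$ and $D=I/\mu$. Let $\tilde s$ be $s^\dagger$ clipped to the parameter interval.

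*Second pass.* Apply (3.2) with $(\hat x,\hat v,\tilde s,\hat D)$, and call the result $(\hat\theta,\hat s)$.

For $\eta$ we keep the estimator of Deo and Juneja,
$$
\hat\eta=\Sigma^{-1}\frac1N\sum_{i,t}X_{it}d_{it},\qquad N=\sum_{i,t}d_{it},
$$
with $\hat\eta=0$ if $N=0$. The proposed estimator is $\hat\vartheta=(\hat\theta,\hat\eta,\hat s)$. It does not use $g_\nu$. Its estimated information is $\hat{\mathcal I}=\mathcal I(\tilde s,\hat D)$, where
$$
\mathcal I(s_1,D)=\operatorname{diag}\Big(Y^\top A_1Y,\ \operatorname{tr}(D^{-1})\,\Sigma,\ \tfrac12\operatorname{tr}[(A_1K)^2]\Big).
$$

### 3.3 Main results

An event is *overwhelming* if its complement has probability $O(\gamma^p)$ for every $p$. In the next two theorems, (3.1) and Assumptions 1–3 hold, the true $\vartheta$ is a fixed interior point of $\Theta$, and $\nu\in\mathcal N$.

**Theorem 3.1.** *There is $c>0$ such that, with overwhelming probability,*
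$$\big|\hat{\mathcal I}^{1/2}(\hat\vartheta-\hat\vartheta_M)\big|\le\gamma^c .$$

Let $D_\circ=\operatorname{diag}(e^{-\theta^\top Y_t}/\mu)$ and $\mathcal I_\circ=\mathcal I(s,D_\circ)$. Define
$$
\vartheta_u=\vartheta+\mathcal I_\circ^{-1/2}u,\qquad \hat u=\mathcal I_\circ^{1/2}(\hat\vartheta-\vartheta),\qquad \hat J=\mathcal I_\circ^{-1/2}\hat{\mathcal I}\,\mathcal I_\circ^{-1/2}.
$$

**Theorem 3.2.**

*(a) Both $\hat{\mathcal I}^{1/2}(\hat\vartheta-\vartheta)$ and $\hat{\mathcal I}^{1/2}(\hat\vartheta_M-\vartheta)$ converge in law to $N(0,I)$.*

*(b) The variables $\hat u$, $\hat J$ and $\hat J^{-1}$ are tight, and for bounded $u$,*
$$
\ell(\vartheta_u,\nu)-\ell(\vartheta,\nu)=u^\top\hat J\hat u-\tfrac12u^\top\hat Ju+o_P(1). \tag{3.3}
$$
*Along any subsequence on which $\hat J\Rightarrow J$, we have $(\hat u,\hat J)\Rightarrow(J^{-1/2}\mathsf N,J)$, with $\mathsf N$ standard normal and independent of $J$.*

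*(c) Along such a subsequence, for every estimator $\bar\vartheta$ and every bounded, continuous, symmetric, quasi-convex loss $L$,*
$$
\lim_{b\to\infty}\liminf_{\gamma\to0}\sup_{|u|\le b}E_{\vartheta_u,\nu}\,L\big(\mathcal I_\circ^{1/2}(\bar\vartheta-\vartheta_u)\big)\ \ge\ E\,L(J^{-1/2}\mathsf N).
$$
*This holds even if $\nu$ is known, and $\hat\vartheta$ attains equality.*

**Proof outline.** Following Erdős, Knowles and Yau (2013), write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le\gamma^{-\epsilon}b$ is overwhelming for each $\epsilon>0$, uniformly in parameters and indices. Let $R=\operatorname{diag}(I_Y^{1/2},\sqrt n\,I,\sqrt r)$ and
$$
\mathcal E(\vartheta,\nu)=R^{-1}\big[\partial_\vartheta\ell(\vartheta,\nu)-\hat{\mathcal I}(\hat\vartheta-\vartheta)\big].
$$
The main work is to show that the exact score at the true parameter is nearly linear in the closed form estimator.

**Lemma 3.1.** *Under $P_{\vartheta,\nu}$, uniformly on $\Theta\times\mathcal N$, we have $R^{-1}\partial_\vartheta\ell\prec1$, $\ \|(R^{-1}\hat{\mathcal I}R^{-1})^{\pm1}\|\prec1$ and $\mathcal E(\vartheta,\nu)\prec\gamma^c$.*

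A change of measure extends this to every parameter value with appreciable likelihood.

**Lemma 3.2.** *With overwhelming $P_{\vartheta,\nu}$-probability, uniformly on $\Theta\times\mathcal N$, we have $|\mathcal E(\vartheta',\nu')|\le\gamma^c$ at all points of*
$$\mathcal H=\{(\vartheta',\nu'):\ell(\vartheta',\nu')\ge\ell(\vartheta,\nu)-\log(1/\gamma)\}.$$

Theorem 3.1 follows by evaluating at the MLE, and (3.3) follows by integrating the score.

### 3.4 Firms versus periods

To model persistence, let $U$ be a stationary Gaussian AR(1) series with mean $b$, coefficient $\rho=1-\kappa/T$ and innovation variance $\rho/T$. The nuisance parameter is $\nu=(b,\kappa)$, with $\kappa\ge\kappa_{\min}>0$. This is a sampled Ornstein–Uhlenbeck frailty whose mean carries the intercept.

Take the random walk covariance $K_{tu}=v_0+(\min(t,u)-1)/T$, with $v_0>1/\kappa_{\min}$. Dividing the two Gaussian densities gives
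$$
g_\nu(u)=\tfrac12\log\frac{v_0T(1-\rho^2)}{\rho^{T}}+\frac{u_1^2}{2v_0}-\frac\kappa2\big[(u_1-b)^2+(u_T-b)^2\big]-\frac{\kappa^2}{2\rho T}\sum_t(u_t-b)^2 ,
$$
so Assumption 2 holds.

**Proposition 3.1.** *Assume (3.1) and the conditions on $X$ in Assumption 1.*

*(a) Short range frailty. Let Assumptions 1 and 2 hold, with the eigenvalues of $K$ and $Y^\top Y/T$ in $[c,C]$. Then Assumption 3 holds, and the $\theta$ and $s$ blocks of $\hat{\mathcal I}$ are asymptotic to $Y^\top K^{-1}Y/s$ and $T/(2s^2)$.*

*(b) Persistent frailty. Let $U$ and $K$ be as above. Let $Y$ be independent of $(U,X)$, with law contiguous to $N(0,K\otimes\Omega)$ for a fixed positive definite $\Omega$. Then Assumptions 1–3 hold with probability tending to one. With $q_t=s(N_t'+N_t'')/T$, the two blocks are asymptotic to*
$$
\frac\Omega s\sum_t\sqrt{\frac{q_t}{q_t+4}}\qquad\text{and}\qquad\frac1{2s^2}\sum_t\sqrt{\frac{q_t}{q_t+4}}\;\frac{q_t+2}{q_t+4}.
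$$

The condition on $Y$ in (b) holds for nonsingular linear combinations of independent series of the same form as $U$.

In case (a), the optimal squared error for $\theta$ and $s$ is of order $\gamma^\zeta$. In case (b), both blocks are of order $\min(\sqrt n,T)$, so the optimal squared error is of order
$$\gamma^{(\delta+\zeta-1)/2}+\gamma^\zeta .$$
In both cases the squared error for $\eta$ is of order $1/N$.

### 3.5 Unknown covariance shape

Now let $Z\sim N(0,G_\tau)$, with $\tau$ in a fixed compact box. Put $A_\tau=(G_\tau+\hat D)^{-1}$ and
$$
\begin{aligned}
\hat\ell(\theta,\eta,\tau)={}&-\tfrac12(\hat x-Y\theta)^\top A_\tau(\hat x-Y\theta)+\tfrac12\log\det A_\tau\\
&+\tfrac12\sum_t(A_\tau)_{tt}(\hat v_t-\hat D_t)-\tfrac N2(\eta-\hat\eta)^\top\Sigma(\eta-\hat\eta).
\end{aligned}
$$

**Theorem 3.3.** *Assume (3.1) and Assumptions 1–3 with $g_\nu=0$. Suppose that $G_\tau$ is $C^2$, that $cK\preceq G_\tau\preceq CK$, and that its first and second partial derivatives lie between $-CK$ and $CK$. Give $R$ one entry $\sqrt r$ for each coordinate of $\tau$. Then, with overwhelming probability,*
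$$|R^{-1}\nabla(\ell-\hat\ell)|\le\gamma^c$$
*at every parameter whose likelihood is at least $\gamma$ times that of the true parameter.*

In particular, an interior exact MLE solves the explicit equations $\nabla\hat\ell=0$ up to this error. We do not claim that these equations have a unique solution for every family $G_\tau$.

## 4 Conclusion

When defaults are individually rare but their number per period grows at any polynomial rate within (3.1), the frailty MLE is asymptotically a closed form expression under Assumptions 1–3. The estimator needs only default and survivor counts, the common covariates, and the covariates of firms just before default.

We have not treated $\delta\le1$, where the counts per period do not grow. For covariance parameters not covered by Assumption 2, we obtain explicit equations rather than an explicit estimator. The results are asymptotic, and we report no numerical experiments.

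## Appendix A. Preliminaries

Write $|x|_H^2=x^\top Hx$, and let $\|\cdot\|_F$ be the Frobenius norm. Since $g_\nu\le C$, Gaussian moment bounds apply to $U$. In particular,
$$\exp\{C(|Y_t|+|X_{it}|+|Z_t|)\}\prec1.$$
Every variable of which we take a conditional expectation below has $L^p$ norms bounded by a power of $1/\gamma$. For such variables, $\xi\prec\gamma^a$ is equivalent to $\|\xi\|_p=O(\gamma^{a-\epsilon})$ for all $p$ and $\epsilon>0$. Hence $\prec$ passes to conditional expectations.

For independent centred pairs $(\phi_t,\phi_t')$ and $p\ge2$, Burkholder's inequality, applied once and twice, gives
$$
\Big\|\sum_t b_t\phi_t\Big\|_p^2\le C_p\sum_t b_t^2\|\phi_t\|_p^2,\qquad
\Big\|\sum_{t\ne u}b_{tu}\phi_t\phi_u'\Big\|_p^2\le C_p\sum_{t,u} b_{tu}^2\|\phi_t\|_p^2\|\phi'_u\|_p^2. \tag{A.1}
$$

**Lemma A.1.** *Let $N$ be Poisson with mean $\lambda\ge1$, and let $\varepsilon=\psi(N+1)-\log\lambda$. Then the variables $\varepsilon$, $\ \varepsilon^2-\psi'(N+1)$ and $(N-\lambda)\varepsilon-1$ have means $O(e^{-\lambda})$. Also*
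$$\|\varepsilon-(N-\lambda)/\lambda\|_p=O(\lambda^{-1}),\qquad\|\psi'(N+1)-1/\lambda\|_p=O(\lambda^{-3/2}).$$

*Proof.* The series for the incomplete gamma function gives
$$
E\frac{\lambda^{-z}N!}{\Gamma(N+1-z)}=1-\frac1{\Gamma(-z)}\int_\lambda^\infty t^{-z-1}e^{-t}dt=1+O(e^{-\lambda})
$$
for complex $|z|\le1$. Cauchy's estimates for the first two derivatives at zero give the first two means. For the third,
$$E[(N-\lambda)\varepsilon]=\lambda E[\psi(N+2)-\psi(N+1)]=\lambda E\frac1{N+1}=1-e^{-\lambda}.$$
The norm bounds follow from $\psi(k+1)=\log k+O(1/k)$ and $\psi'(k+1)=1/k+O(k^{-2})$ on the event $|N-\lambda|\le\lambda/2$, whose complement is exponentially unlikely. $\square$

Set
$$
e_0=\gamma+m^{-1/2},\qquad \bar m_t=\tfrac m2P(a_{1t}=1\mid U),\qquad\lambda_t=\gamma\bar m_te^{\theta^\top Y_t+Z_t},
$$
and let $M'=N'-\lambda$, $M''=N''-\lambda$ and $M=M'+M''$. By (3.1), $e_0\sqrt n\le\gamma^c$ and $\bar m_t=\frac m2(1+O_\prec(T\gamma))$ with $T\gamma\le\gamma^c$. Let $P^*$ be the law under which $U$ keeps its distribution and, given $U$, the $2T$ counts are independent Poisson variables with means $\lambda_t$.

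**Lemma A.2.** *(a) There is an overwhelming event $\mathcal G$ such that $E[1_{\mathcal G}|\xi|]\le C\|\xi\|_{L^2(P^*)}$ for every function $\xi$ of $(U,N',N'')$. In particular, $\prec$ bounds for such functions pass from $P^*$ to $P$.*

*(b) Both $m_t'$ and $m_t''$ equal $\bar m_t(1+O_\prec(e_0))$. Moreover,*
$$
M_t^\circ-M_t\prec\mu e_0,\qquad\Lambda^\circ_t-2\lambda_t\prec\mu e_0,\qquad \partial_\eta\ell-N\Sigma(\hat\eta-\eta)\prec\gamma^c\sqrt n .
$$

*Proof.* Let $f(x)=\exp(\eta^\top x-\frac12\eta^\top\Sigma\eta)$. Let $\varphi$ be $1$, $f$, or a coordinate of $(x-\Sigma\eta)f(x)$. These have means $1$, $1$ and $0$ under $N(0,\Sigma)$.

The survival probability $\Pi_t=\prod_{u<t}(1-F(\omega_{1u}))$ has gradient at most $|\eta|e^{\omega_{1u}}$ in $X_{1u}$. Conditionally on $U$, the Gaussian interpolation formula for covariances gives
$$
|\operatorname{Cov}(\Pi_t,\varphi(X_{1t}))|\le\sum_{u<t}\|\operatorname{Cov}(X_{1u},X_{1t})\|\;\|\nabla_u\Pi_t\|_2\,\|\nabla\varphi\|_2\prec\gamma .
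$$
Firms are i.i.d. given $U$. Summing over either half therefore gives
$$
\sum_ia_{it}\varphi(X_{it})=\bar m_t\,E\varphi+O_\prec(me_0). \tag{A.2}
$$

(a) Reveal $U$ and $X$, and then the $2T$ half-periods in order. Given the past, each count is a sum of independent Bernoulli variables. Their largest parameter satisfies $p_*\prec\gamma$, and by (A.2) the mean of the count is $\lambda^\circ=\lambda_t+O_\prec(\mu e_0)$. So the event $\mathcal G$ on which $p_*\le1/(2T)$ and $(\lambda^\circ-\lambda_t)^2/\lambda_t\le1/T$ at every step is overwhelming.

Both conditions are predictable. Let $\tilde P$ follow $P$ until one of them first fails, and draw Poisson$(\lambda_t)$ counts from then on.

Let $\pi_\lambda$ be the Poisson mass function. Dümbgen and Wellner (2020) prove that the mass function $\beta$ of such a Bernoulli sum satisfies $\beta\le(1-p_*)^{-1}\pi_{\lambda^\circ}$. Thus at every step under $\tilde P$,
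$$
\sum_k\beta(k)^2/\pi_{\lambda_t}(k)\le\big(1-\tfrac1{2T}\big)^{-2}e^{1/T}\le e^{3/T}.
$$
By convexity, the same bound holds when we condition only on $U$ and the earlier counts. The density of $(U,N',N'')$ under $\tilde P$ with respect to $P^*$ therefore has second moment at most $e^6$. Apply the Cauchy–Schwarz inequality.

(b) For both links and $x\le0$,
$$l'(d,x)=d-e^x+O(de^x+e^{2x}),\qquad -l''(d,x)=e^x+O(de^x+e^{2x}).$$
By (a), the counts are $O_\prec(\mu)$, so these errors sum to $O_\prec(\mu\gamma)$ in each period. Now (A.2) gives the claims about $m'$, $m''$, $M^\circ$ and $\Lambda^\circ$. It also gives
$$\partial_\eta\ell_c=\sum_{i,t} a_{it}(X_{it}-\Sigma\eta)\,l'=N\Sigma(\hat\eta-\eta)+O_\prec(ne_0).$$
Take the conditional expectation given $\mathcal D$. $\square$

## Appendix B. Proof of Lemma 3.1

Let $y$ be any column of $YI_Y^{-1/2}$, so that $|y|_{A_0}=1$ and $\|y\|_\infty\le\gamma^c$. Let $\mathsf S$ be the pair formed by the corresponding coordinate of $I_Y^{-1/2}\partial_\theta\ell$ and by $2s\,r^{-1/2}\partial_s\ell$. Define
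$$\mathcal S_D(x,v)=\big(y^\top Ax,\ r^{-1/2}Q(x,v)\big).$$
We write $\approx$ for equality up to $O_\prec(\gamma^c)$. When $g_\nu=0$, Steps 1, 2 and 5 are valid for any $\dot G$ with $-CG\preceq\dot G\preceq CG$, with $2s\,\partial_s\ell$ read as in Lemma 2.1.

**Step 1: bounds valid for all weights.** Call a random $D$ *admissible* if $(\mu D_t)^{\pm1}\prec1$. The matrix $\hat D$ is admissible, because $2\lambda_t\hat D_t=1+O_\prec(\mu^{-1/2})$.

Let $S=GAD=(G^{-1}+D^{-1})^{-1}$ and $S_0=(K^{-1}+\mu I)^{-1}$, so that $\mu\operatorname{tr}S_0=r$. For admissible $D$, the matrices $A$ and $S$ are comparable to $A_0$ and $S_0$ in the Loewner order, up to factors $\prec1$. Together with Assumption 3, this proves the bound on $R^{-1}\hat{\mathcal I}R^{-1}$ and its inverse. By (A.1) it also gives, however $D$ depends on the data,
$$
|AZ|_G^2\le|Z|_A^2\prec r,\qquad|ADM|_G^2\le|M|_S^2\prec r. \tag{B.1}
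$$
The same holds with $M'$ in place of $M$.

The matrix $D^{1/2}AG^{1/2}$ has operator norm at most one, and its squared Frobenius norm is at most $\operatorname{tr}(AG)\prec r$. Hence
$$
|Ay|\prec\sqrt\mu,\qquad|Bx|\prec\sqrt\mu\,|Ax|_G,\qquad\|B\|_F\prec\mu\sqrt r,\qquad\sum_t|B_{tt}|\prec\mu r. \tag{B.2}
$$
Also $|x^\top Bx'|\le C|Ax|_G|Ax'|_G$ and $|Ax|_G\le|x|_A$. A vector with entries $O_\prec(e_0)$ has $|\cdot|_A$ norm $O_\prec(e_0\sqrt n)$. This gives the following stability property.

**(B.3)** If $|Ax|_G\prec\sqrt r$, then changing each $x_t$ by $O_\prec(e_0)$ and each $v_t$ by $O_\prec(e_0/\mu)$ changes $\mathcal S_D(x,v)$ by $O_\prec(\gamma^c)$.

**Step 2: reduction of the score.** We have $\|h\|_1\prec1$ and $|DAx|\prec\mu^{-1/2}|x|_A$. For $\dot G=G$, the two fields in Lemma 2.1 are
$$GAy=y-DAy,\qquad V=Z-DA(Z+GA\xi).$$
By (B.1) and Lemma A.2(b), $|GA\xi|_A\le|A\xi|_G\prec\sqrt r$. So the fields have sup norms $O_\prec(\gamma^c)$ and $O_\prec(1+\sqrt{r/\mu})$, and the terms in $h$ are negligible after normalisation. Lemma 2.1, Lemma A.2(b) and (B.3) now give
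$$
\mathsf S\approx E\big[\mathcal S_D(Z+DM,\,2D^2\lambda)\mid\mathcal D\big] \tag{B.4}
$$
for any admissible data-dependent $D$ whose entries lie between fixed powers of $\gamma$.

**Step 3: size of the score.** Use the deterministic weights $D=D_\circ$ in (B.4). Under $P^*$ and given $U$, the variables $D_t^{1/2}M_t$ are independent and centred, and so are the variables $D_t(M_t^2-2\lambda_t)$. Their $L^p$ norms are at most $C_p(1+e^{Z_t})$.

Apply (A.1) conditionally on $U$, and then Minkowski's and Hölder's inequalities and Gaussian moment bounds. This gives, in $L^p(P^*)$,
$$
\|y^\top A(Z+DM)\|_p\le C_p|y|_A,\qquad\|Q(Z+DM,2D^2\lambda)\|_p^2\le C_p\operatorname{tr}[(AG)^2].
$$
The first bound holds for every vector $y$.

Given $(U,X)$, the complete score $\partial_\eta\ell_c$ is a martingale sum with increments $O_\prec(1)$. Its total conditional variance is at most $\sum_{i,t}|X_{it}-\Sigma\eta|^2e^{\omega_{it}}$, because $F'^2/(F(1-F))\le e^x$. Its second moment is therefore $O(\operatorname{tr}D_\circ^{-1})$, and Freedman's inequality shows that it is $O_\prec(\sqrt n)$. Using Lemma A.2(a), we conclude that
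$$
R^{-1}\partial_\vartheta\ell\prec1,\qquad E\,|\mathcal I_\circ^{-1/2}\partial_\vartheta\ell|\le C. \tag{B.5}
$$

**Step 4: the first pass.** The first pass response equals $Y\theta+Z+\varepsilon'+O_\prec(e_0)$, where $\varepsilon_t'=\psi(N_t'+1)-\log\lambda_t$. Its weights are deterministic. From now on we ignore the errors $O(e^{-\lambda_t})$ in Lemma A.1, which are smaller than every power of $\gamma$ on an overwhelming event.

Put $x=Z+\varepsilon'$ and $B_0=A_0KA_0$. Lemma A.1 and (A.1) give $y^\top A_0x\prec1$, $\ x^\top B_0x\prec r$ and
$$x^\top B_0x-s\operatorname{tr}(B_0K)-\sum_t(B_0)_{tt}\psi'(N'_t+1)\prec\sqrt r.$$
The fitted residual differs from $x$ by $O_\prec(1)$ in $|\cdot|_{A_0}$, which changes the quadratic form by $O_\prec(\sqrt r)$. Assumption 3 then gives $\tilde s-s\prec r^{-1/2}$. Note that $\tilde s$ is a function of $N'$ alone.

**Step 5: the second half of the portfolio.** Let $D=\alpha\hat D$, where $\alpha$ is any function of $N'$ with values in a fixed compact subset of $(0,\infty)$. We claim that
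$$
\mathcal S_D(\hat x-Y\theta,\hat v)\approx\mathcal S_D(Z+\hat DM,\,2\hat D^2\lambda),\qquad|A(\hat x-Y\theta)|_G\prec\sqrt r. \tag{B.6}
$$
Put $\varepsilon_t=\psi(N_t''+1)-\log\lambda_t$ and $\Delta=\varepsilon-2\hat DM''$. Up to entries $O_\prec(e_0)$, the vector $\hat x-Y\theta$ equals $x^*=Z+\hat DM+\Delta$. By (B.3) and Lemma A.2(a), it suffices to prove (B.6) for $x^*$ under $P^*$.

Condition on $(U,N')$. This fixes $A$, $B$ and $\chi=Z+\hat DM'$. The two linear forms differ by $y^\top A\Delta$. The two quadratic forms differ by
$$
2\chi^\top B\Delta+\sum_{t\ne u}B_{tu}\Delta_t\varepsilon_u+\sum_tB_{tt}w_t,
$$
where, by (2.2),
$$
\begin{aligned}
w_t&=\Delta_t\varepsilon_t-\hat v_t+2\hat D_t^2\lambda_t\\
&=\big[\varepsilon_t^2-\psi'(N_t''+1)\big]-2\hat D_t\big[M_t''\varepsilon_t-1\big]-2\hat D_t^2M_t''.
\end{aligned}
$$
The triples $(\varepsilon_t,\Delta_t,w_t)$ are conditionally independent, and they are centred by Lemma A.1. Since $2\hat D_t=1/\lambda_t+O_\prec(\mu^{-3/2})$, the same lemma shows that their conditional $L^p$ norms are $O_\prec(\mu^{-1/2})$, $O_\prec(\mu^{-1})$ and $O_\prec(\mu^{-3/2})$.

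By (B.1), $|A\chi|_G\prec\sqrt r$. So (A.1) and (B.2) bound the linear difference by $O_\prec(\mu^{-1/2})$ and the quadratic difference by $O_\prec(\sqrt{r/\mu})$. They also give $|A\Delta|_G^2\prec r/\mu$. This proves (B.6).

**Step 6: an error in scale is a change of weights.** Suppose in addition that $\alpha-1\prec r^{-1/2}$. We claim that
$$
\mathcal S_D(Z+\hat DM,\,2\hat D^2\lambda)\approx\mathcal S_D(Z+DM,\,2D^2\lambda). \tag{B.7}
$$
The linear forms differ by $(1-\alpha^{-1})n_1$, and the quadratic forms by $2(1-\alpha^{-1})n_2+(1-\alpha^{-2})n_3$, where
$$
n_1=y^\top ADM,\qquad n_2=(AZ)^\top G\,ADM,\qquad n_3=|ADM|_G^2-2\sum_t\lambda_t(DBD)_{tt}.
$$
Let $e_1=\mu^{-1/2}+r^{-1/2}$. It suffices to show that $n_1\prec e_1\sqrt r$ and $n_2,n_3\prec e_1r$.

Use a subscript $*$ for quantities computed with $D_*=\operatorname{diag}(1/(2\lambda_t))$. This matrix is a function of $U$. So (A.1), (B.1) and (B.2) give $n_{1*}\prec1$ and $n_{2*},n_{3*}\prec\sqrt r$.

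To pass from $D_*$ to $D$, note that $D_t/D_{*t}-1\prec e_1$. For every vector $z$,
$$
(A-A_*)z=A(D_*-D)A_*z,\qquad(AD-A_*D_*)z=A(D-D_*)A_*Gz .
$$
Using $A\preceq D^{-1}$, $A_*D_*A_*\preceq A_*$ and $S_*D_*^{-1}S_*\preceq S_*$, we obtain, simultaneously for all $z$,
$$
|(A-A_*)z|_{G+D}\prec e_1|z|_{A_*},\qquad|(AD-A_*D_*)z|_{G+D}\prec e_1|z|_{S_*}.
$$
Apply the first bound to $Z$ and the second to $M$, and use (B.1). Then $n_1$ changes by $O_\prec(e_1\sqrt r)$, while $n_2$ and $|ADM|_G^2$ change by $O_\prec(e_1r)$. Applying the second bound to the coordinate vectors shows that the sum in $n_3$ changes by
$$O_\prec\Big(e_1\sum_t\lambda_t(S_*)_{tt}\Big)=O_\prec(e_1r).$$
This proves (B.7).

**Step 7: conclusion.** The left side of (B.6) is a function of the data. So (B.4), (B.6) and (B.7) give
$$
\mathsf S\approx\mathcal S_{\alpha\hat D}(x,\hat v),\qquad x=\hat x-Y\theta, \tag{B.8}
$$
and both sides are $O_\prec(1)$ by (B.5).

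By Step 4 we may take $\alpha=s/\tilde s$. Then $(\tilde sK+\hat D)^{-1}=\alpha A$, and the $\theta$ and $s$ components of $\hat{\mathcal I}(\hat\vartheta-\vartheta)$ are
$$
\alpha\,Y^\top Ax\qquad\text{and}\qquad\frac{\alpha^2}{2s}\,Q\big(x-Y(\hat\theta-\theta),\hat v\big).
$$
This settles the $\theta$ component of $\mathcal E$ and shows that $I_Y^{1/2}(\hat\theta-\theta)\prec1$.

For the $s$ component, it remains to prove $y^\top Bx\prec\gamma^c\sqrt r$. Let $A_+=(G+(1+r^{-1/2})D)^{-1}$. Relation (B.8) also holds with $\alpha(1+r^{-1/2})$ in place of $\alpha$, so $y^\top Ax\approx y^\top A_+x$. Since
$$A-A_+=r^{-1/2}A_+DA=r^{-1/2}(A_+-A_+GA),$$
it follows that $y^\top A_+GAx\prec\gamma^c\sqrt r$. Moreover, by (B.6),
$$y^\top(A-A_+)GAx\prec r^{-1/2}|Ax|_G\prec1.$$
Adding the last two bounds gives the claim.

Finally, the $\eta$ component follows from Lemma A.2(b), (B.5) and $\operatorname{tr}\hat D^{-1}=N(1+O_\prec(\mu^{-1/2}))$. $\square$

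## Appendix C. Proofs of Lemma 3.2 and Theorems 3.1–3.3

**Proof of Lemma 3.2.** The function $e^\ell$ is the density of the data with respect to a measure that does not depend on the parameters. The derivatives of $\ell$ and of $\partial_\vartheta\ell$ are conditional means and covariances of complete-data derivatives. Therefore, at each parameter value and under the corresponding law, $\nabla\ell$ and $\nabla\mathcal E$ have $L^p$ norms $O(\gamma^{-C})$. Here gradients are taken in $(\vartheta,\nu)$. By Lemma 3.1, $\|\mathcal E\|_p=O(\gamma^c)$ for all $p$.

Fix $a$ larger than the parameter dimension, and let $k$ be a positive integer. Apply Sobolev's inequality $\sup|\phi|^a\le C\int(|\phi|^a+|\nabla\phi|^a)$ on the parameter box to $\phi=e^{\ell/a}|\mathcal E|^{2k}$. Integrating over the data gives
$$
E_{\vartheta,\nu}\sup_{\vartheta',\nu'}e^{\ell(\vartheta',\nu')-\ell(\vartheta,\nu)}\,|\mathcal E(\vartheta',\nu')|^{2ka}=O\big(\gamma^{(2k-1)ac-C}\big),
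$$
where the exponent $C$ does not depend on $k$. By Markov's inequality,
$$P\big(\sup\nolimits_{\mathcal H}|\mathcal E|>\gamma^{c/2}\big)=O\big(\gamma^{(k-1)ac-C-1}\big).$$
Since $k$ is arbitrary, the lemma follows. $\square$

**Proof of Theorem 3.1.** Lemma 3.1 gives $R(\hat\vartheta-\vartheta)\prec1$, so $\hat\vartheta\in\Theta$ with overwhelming probability. Put $z=\hat\vartheta-\hat\vartheta_M$. Since $\Theta$ is convex, $z^\top\partial_\vartheta\ell\le0$ at the maximiser. The maximiser lies in $\mathcal H$, so Lemma 3.2 gives
$$z^\top\hat{\mathcal I}z\le\gamma^c|Rz|\prec\gamma^c|\hat{\mathcal I}^{1/2}z|.\qquad\square$$

**Proof of Theorem 3.2.** Write $P_u=P_{\vartheta_u,\nu}$, with $u$ bounded.

*The information is asymptotically ancillary.* We have $|\vartheta_u-\vartheta|\le\gamma^c$. So under $P_u$, $\tilde s=s+o_P(1)$ and $\hat D_t=(1+o_P(1))D_{\circ t}e^{-\sigma U_t}$, uniformly in $t$. Hence $\hat J$ lies within a factor $1+o_P(1)$, in the Loewner order, of
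$$J(U)=\mathcal I_\circ^{-1/2}\,\mathcal I(s,D_\circ e^{-\sigma U})\,\mathcal I_\circ^{-1/2},$$
whose law does not depend on $u$.

*Tightness.* Let $A$ and $B$ be computed with $D_\circ$. Put $H_\pm=G+D_\circ e^{\pm\sigma U}$ and $A_U=H_-^{-1}$.

The form $z^\top A_Uz$ is the minimum of $z_1^\top G^{-1}z_1+z_2^\top D_\circ^{-1}e^{\sigma U}z_2$ over $z_1+z_2=z$. Choosing $z_1=GAz$ gives $A_U\preceq AH_+A$, and hence $\operatorname{tr}[(A_UG)^2]\le\operatorname{tr}[(BH_+)^2]$.

In the other direction, put $I_1=Y^\top AY$. The Gauss–Markov and Cauchy–Schwarz inequalities give
$$
(Y^\top A_UY)^{-1}\preceq I_1^{-1}Y^\top AH_-AYI_1^{-1},\qquad
\big(\operatorname{tr}[(AG)^2]\big)^2\le\operatorname{tr}[(BH_-)^2]\,\operatorname{tr}[(A_UG)^2].
$$
Now $EH_\pm\preceq CA^{-1}$. Also $E\operatorname{tr}[(BH_\pm)^2]\le C\operatorname{tr}[(AG)^2]$, because this trace is a quadratic polynomial in the $e^{\pm\sigma U_t}$ with nonnegative coefficients. So the $\theta$ and $s$ blocks of $J(U)^{\pm1}$ have bounded means. The $\eta$ block is a weighted average of the $e^{\sigma U_t}$, and Jensen's inequality handles its inverse.

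Thus $\hat J^{\pm1}$ are tight under $P_u$. By (B.5) and Lemma 3.1, so is $\hat u$.

*Expansion.* By Lemma 3.2, the gradient of $u'\mapsto\ell(\vartheta_{u'},\nu)$ is $\hat J(\hat u-u')+o(1)$ as long as $(\vartheta_{u'},\nu)\in\mathcal H$. This gradient is $O_P(1)$ on the segment from $0$ to $u$. So, with probability tending to one, the segment never leaves $\mathcal H$, and integration gives (3.3) under $P_0$. Starting from the other end gives (3.3) under $P_u$. The log-likelihood ratio is therefore tight under both laws, and they are mutually contiguous.

*Mixed normality.* We finish with a standard argument (Le Cam and Yang 2000). Suppose $(\hat u,\hat J)\Rightarrow(\mathsf u,J)$ under $P_0$ along a subsequence. By Le Cam's third lemma, the limit under $P_u$ is this law tilted by $\exp(u^\top J\mathsf u-\frac12u^\top Ju)$. By ancillarity, the law of $J$ is unchanged. Hence
$$E[e^{u^\top J\mathsf u}\mid J]=e^{u^\top Ju/2}\quad\text{for all }u,$$
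so $\mathsf u$ is $N(0,J^{-1})$ given $J$. This proves (b).

The vector $\hat{\mathcal I}^{1/2}(\hat\vartheta-\vartheta)$ equals $\hat J^{1/2}\hat u$ multiplied by an orthogonal matrix $\hat O=\hat{\mathcal I}^{1/2}\mathcal I_\circ^{-1/2}\hat J^{-1/2}$. In fixed dimension, the square root is Lipschitz under relative perturbations: if $H'$ is within a factor $1+\epsilon$ of $H$, then $H'^{1/2}H^{-1/2}=I+O(\epsilon)$. Indeed, in an eigenbasis of $H$ with eigenvalues $h_i$, the derivative of $H'^{1/2}H^{-1/2}$ in the direction $H^{1/2}\Xi H^{1/2}$ has entries $\Xi_{ij}\sqrt{h_i}/(\sqrt{h_i}+\sqrt{h_j})$. So $(\hat J,\hat O)$ is also asymptotically ancillary, and the argument above applies conditionally on the limit of this pair. This proves (a) for $\hat\vartheta$, and Theorem 3.1 gives it for $\hat\vartheta_M$.

Part (b) is local asymptotic mixed normality along the subsequence. The inequality in (c) is the local asymptotic minimax theorem for such families (Jeganathan 1982; Le Cam and Yang 2000). Under the tilted law, $\mathsf u-u$ is $N(0,J^{-1})$ given $J$, and this holds for every convergent sequence of local parameters. So $\hat\vartheta$ attains the bound. $\square$

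**Proof of Theorem 3.3.** Take $G=G_\tau$, $D=\hat D$ and $\dot G=\partial_{\tau_j}G_\tau$. Direct differentiation gives
$$\partial_\theta\hat\ell=Y^\top A(\hat x-Y\theta),\qquad 2\,\partial_{\tau_j}\hat\ell=Q(\hat x-Y\theta,\hat v),\qquad\partial_\eta\hat\ell=N\Sigma(\hat\eta-\eta).$$
Appendix A and Steps 1, 2 and 5 of Appendix B use only that $G$ is comparable to $K$ and that $\pm\dot G\preceq CG$. With $\alpha=1$, relations (B.4) and (B.6) and Lemma A.2(b) give $R^{-1}\nabla(\ell-\hat\ell)\prec\gamma^c$ at the true parameter, uniformly over the box.

The first two $\tau$-derivatives of the Gaussian log-density are bounded by $C(T+Z^\top G^{-1}Z)$, so they have polynomially bounded moments. The proof of Lemma 3.2 therefore applies with $\mathcal E=R^{-1}\nabla(\ell-\hat\ell)$. $\square$

## Appendix D. Proof of Proposition 3.1

In (a), the eigenvalues of $A_0$ are bounded above and below, which gives Assumption 3. The two formulas follow from $\hat D_t\prec1/\mu$ and $\tilde s=s+o_P(1)$.

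For (b) and $j=1,2$, let
$$f_j(q)=\frac1\pi\int_0^\pi\Big(1+\frac{2-2\cos x}q\Big)^{-j}dx.$$
Evaluating the integrals gives $f_1(q)=\sqrt{q/(q+4)}$ and $f_2(q)=f_1(q)(q+2)/(q+4)$.

First take $D_t=e^{-w(t/T)}/\mu$ for a fixed step function $w$, and put $q_t=s/(TD_t)$. The matrix $AG$ is similar to $(I+D^{1/2}G^{-1}D^{1/2})^{-1}$. Up to a perturbation of bounded rank, $D^{1/2}G^{-1}D^{1/2}$ is block diagonal, with one block for each step of $w$. A block of length $k$ is $1/q$ times the Dirichlet second difference matrix, whose eigenvalues are $2-2\cos(\pi i/(k+1))$ for $1\le i\le k$. Eigenvalue interlacing and the Riemann sum bound for monotone functions give
$$
\operatorname{tr}[(AG)^j]=\sum_tf_j(q_t)+O(1)\asymp\min(\sqrt n,T).
$$

Under $N(0,K\otimes\Omega)$, the matrix $Y^\top AY$ has mean $\Omega\operatorname{tr}(AK)$, and its entries have variance $O(\operatorname{tr}[(AK)^2])$. Hence
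$$Y^\top AY=(\Omega+o_P(1))\operatorname{tr}(AG)/s,$$
and the same holds under any contiguous law. Taking $w=0$ and $s=1$ verifies Assumption 3. Also $\max_t|Y_t|=O_P(1)$, which gives the bound on $Y$ in Assumption 1.

Finally, both $1/\hat D_t$ and $N_t'+N_t''$ equal $(1+o_P(1))\,\mu e^{\theta^\top Y_t+Z_t}$, uniformly in $t$. The interpolated path of $\theta^\top Y_t+Z_t$ is tight in $C[0,1]$. So for each $\epsilon>0$ there are finitely many step functions, one of which is within $\epsilon$ of the path with probability at least $1-\epsilon$.

Changing the weights by factors in $[e^{-\epsilon},e^\epsilon]$ changes $A$ by at most the same factor in the Loewner order. It changes $\operatorname{tr}[(AG)^j]$ and $f_j(q_t)$ by factors of at most $e^{\pm j\epsilon}$. Letting $\epsilon\downarrow0$ completes the proof. $\square$
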